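# A SHORT CONVERGENCE PROOF FOR THE LIMITED MEMORY CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager and Zhang showed that preconditioned CG_DESCENT, and with it their limited memory conjugate gradient method, either reaches a stationary point or has a subsequence of gradients tending to zero. Their hypotheses are a fixed parameter $\theta>1/4$, a standard Wolfe line search, a bounded level set on which the gradient is Lipschitz continuous, and uniform bounds on the preconditioners. We give a short, self-contained proof under the same hypotheses. The usual estimates over blocks of iterations are replaced by a one-step inequality for a scalar potential. The argument also shows that Lipschitz continuity of the gradient can be weakened to continuity when the other hypotheses are kept.

**Key words.** nonlinear conjugate gradients, CG_DESCENT, limited memory, global convergence, Wolfe line search, potential function

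**AMS subject classifications.** 90C06, 90C26, 65K05

## 1. Introduction

We study the global convergence of a conjugate gradient scheme for the problem

$$\min\{f(x): x\in\mathbb R^n\}, \tag{1.1}$$

in which $f$ is continuously differentiable but need not be convex. The scheme is the preconditioned CG_DESCENT method of Hager and Zhang [7]. Their main convergence result is [7, Thm. 6.2], and [7, Thm. 6.3] specializes it to the limited memory algorithm. The proof in [7] lists the changes to be made in the earlier proof of [5, Thm. 3.2], where most of the work is done.

The difficulty is to control the length of the search direction $d_k$. If the gradients stay away from zero, then the line search forces $\|d_k\|\to\infty$, and one must show that this cannot happen in a bounded level set. To see the mechanism, imagine that all the directions point along one unit vector $u$ and that $\|d_{k+1}\|\le K\|x_{k+1}-x_k\|\,\|d_k\|$. The inequality $\log t\le t-1$ gives

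$$\log\|d_{k+1}\|-\log\|d_k\|\le Ku^{\mathsf T}(x_{k+1}-x_k)-1 .$$

The inner products telescope, so bounded iterates cannot sustain the growth of $\|d_k\|$. In the actual algorithm, the unit vector $u_k=d_k/\|d_k\|$ moves, but it moves little when the directions are long. The same calculation therefore applies, with an error tending to zero, to the potential

$$V_k=\log\|d_k\|-Ku_k^{\mathsf T}x_k. \tag{1.2}$$

The closest earlier arguments are those of Gilbert and Nocedal [3, sect. 4] and Hager and Zhang [5, sect. 3]. The insight that long directions turn slowly, so that a bounded level set leaves room for few long steps, is due to Gilbert and Nocedal. Both papers implement it by grouping the iterations into blocks of a suitably chosen length, bounding the distance traveled in a block, and unrolling a recurrence for $\|d_k\|^2$ into a sum of products. The products are estimated in [3] by counting long and short steps, and in [5] by the arithmetic-geometric mean inequality. The framework of [3] was developed further in [1, 2] and is still used in recent work such as [11].

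We keep the geometric insight, but the potential (1.2) removes the blocks, the products, and the summability estimates, as Table 1.1 shows. We know of no earlier use of this potential. The other ingredients are known, and we reprove them. The descent inequality, the bound on the update parameter, and the treatment of its negative part as a bounded error come from [5, 6]. The passage to the limited memory algorithm comes from [7].

TABLE 1.1. *What each proof uses to reach a contradiction.*

| | Proofs in [3, 5], on which [7] relies | Present proof |
|---|---|---|
| Line search | $\sum\lVert d_k\rVert^{-2}<\infty$ | $\lVert d_k\rVert\to\infty$ |
| Turning of the directions | $\sum\lVert u_{k+1}-u_k\rVert^2<\infty$ | $u_{k+1}-u_k\to0$ |
| Step lengths | estimate over blocks | one-step identity |
| Growth of the directions | sum of products, bounded block by block | $\log t\le t-1$ at one step |

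Convergence can also be obtained by changing the algorithm. Grippo and Lucidi [4] design a special line search for the Polak–Ribière method. Li, Ni, and Zhang [9] cap the update parameter so that an angle condition holds, which gives a short proof without Lipschitz continuity. Neither result covers the scheme of [7]. The potential-based analysis of conjugate gradients by Karimi and Vavasis [8] concerns strongly convex problems.

Section 2 recalls the preconditioned scheme and proves its descent property. Section 3 describes the limited memory algorithm, and section 4 contains the convergence proofs.

**Notation.** We write $g(x)$ for the gradient of $f$ as a column vector, and set $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. Vector norms and distances are Euclidean, and matrices carry the induced norm. The pseudoinverse of $P$ is $P^\dagger$.

## 2. The preconditioned scheme

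The method of [7] generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-P_kg_{k+1}+\beta_k^+d_k, \tag{2.1}$$

where $\alpha_k>0$ and $P_k$ is symmetric and positive semidefinite. It stops if a gradient vanishes. We allow any initial direction with $g_0^{\mathsf T}d_0<0$, for example $d_0=-g_0$. The update parameter [7, (2.8)] can be written as

$$\beta_k=\frac{y_k^{\mathsf T}P_k(g_{k+1}-\theta_kt_ky_k)}{d_k^{\mathsf T}y_k},\qquad t_k=\frac{d_k^{\mathsf T}g_{k+1}}{d_k^{\mathsf T}y_k}. \tag{2.2}$$

It is truncated, using a fixed $\eta>0$, by the rule

$$\beta_k^+=\max\{\beta_k,\eta_k\},\qquad \eta_k=\eta\,\frac{d_k^{\mathsf T}g_k}{d_k^{\mathsf T}P_k^\dagger d_k}. \tag{2.3}$$

The following descent property is due to Hager and Zhang [5, 6, 7].

**PROPOSITION 2.1.** *If $\theta_k>1/4$, $d_k^{\mathsf T}y_k\ne0$, and $\eta_k\le0$, then*

$$g_{k+1}^{\mathsf T}d_{k+1}\le-\Big(1-\frac1{4\theta_k}\Big)g_{k+1}^{\mathsf T}P_kg_{k+1}.$$

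*Proof.* Put $g=g_{k+1}$ and $z=t_ky_k$. Since $(g-2\theta_kz)^{\mathsf T}P_k(g-2\theta_kz)\ge0$, we have

$$\beta_kd_k^{\mathsf T}g=z^{\mathsf T}P_kg-\theta_kz^{\mathsf T}P_kz\le\frac{g^{\mathsf T}P_kg}{4\theta_k}.$$

The right side is nonnegative and $\beta_k^+$ lies between $0$ and $\beta_k$, so the same bound holds for $\beta_k^+d_k^{\mathsf T}g$. Now multiply the direction update in (2.1) by $g^{\mathsf T}$. □

## 3. The limited memory algorithm

The algorithm of [7, sect. 5] is the scheme (2.1)–(2.3) with a particular rule for choosing $P_k$. Fix a memory $m\ge1$, thresholds $0<\rho_0<\rho_1<1$, and safeguards $0<\tau_{\min}\le\tau_{\max}<\infty$. There are three kinds of iteration.

1. *Standard iteration.* Let $\mathcal S$ be the span of the most recent directions $d_k,d_{k-1},\dots$, up to $m$ of them. While $\operatorname{dist}\{g_{k+1},\mathcal S\}>\rho_0\|g_{k+1}\|$, take $P_k=I$.

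2. *Subspace iteration.* When that test fails, freeze $\mathcal S$ and let the columns of $Z$ be an orthonormal basis for it. While $\operatorname{dist}\{g_{k+1},\mathcal S\}<\rho_1\|g_{k+1}\|$, take $P_k=Z\widehat P_kZ^{\mathsf T}$.

3. *Preconditioning step.* When the second test fails, take $P_k=Z\widehat P_kZ^{\mathsf T}+\tau_k(I-ZZ^{\mathsf T})$ once, with $\tau_k\in[\tau_{\min},\tau_{\max}]$. Then resume the standard iteration.

Here $\widehat P_k$ is symmetric and positive semidefinite. In [7], $\tau_k$ is a safeguarded Barzilai–Borwein scaling, but only its bounds matter below.

Write $\widehat g_{k+1}=Z^{\mathsf T}g_{k+1}$ and $\widehat d_k=Z^{\mathsf T}d_k$. The current direction belongs to $\mathcal S$ when the subspace is frozen, and by (2.1), subspace iterations preserve this property. Together with the test in case 2, this gives

$$d_k\in\mathcal S\ \text{ in cases 2 and 3},\qquad \|\widehat g_{k+1}\|^2\ge(1-\rho_1^2)\|g_{k+1}\|^2\ \text{ in case 2}. \tag{3.1}$$

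## 4. Convergence analysis

We begin with the lemma that replaces the block estimates. It concerns sequences of vectors and does not involve $f$.

**LEMMA 4.1.** *Let $\{x_k\}$ be a bounded sequence with $s_k=x_{k+1}-x_k=\alpha_kd_k$ and $\alpha_k>0$. Suppose that there are constants $K,M\ge0$ and scalars $b_k$ such that, for all $k$,*

$$\|d_{k+1}-b_kd_k\|\le M\qquad\text{and}\qquad 0\le b_k\le\tfrac12+K\|s_k\|. \tag{4.1}$$

*Then $\|d_k\|$ does not tend to infinity.*

*Proof.* Suppose that $\ell_k:=\|d_k\|\to\infty$, and put $u_k=d_k/\ell_k$ for large $k$. Since $b_k\ge0$, the triangle inequality gives $|\ell_{k+1}-b_k\ell_k|\le M$. Hence

$$\ell_{k+1}\|u_{k+1}-u_k\|=\|(d_{k+1}-b_kd_k)+(b_k\ell_k-\ell_{k+1})u_k\|\le2M,$$

and so $u_{k+1}-u_k\to0$. As $u_k^{\mathsf T}s_k=\|s_k\|$ and the $x_k$ are bounded,

$$u_{k+1}^{\mathsf T}x_{k+1}-u_k^{\mathsf T}x_k=\|s_k\|+(u_{k+1}-u_k)^{\mathsf T}x_{k+1}=\|s_k\|+o(1). \tag{4.2}$$

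From $\log t\le t-1$ we also get

$$\log\ell_{k+1}-\log\ell_k\le b_k+\frac M{\ell_k}-1\le K\|s_k\|-\frac12+o(1). \tag{4.3}$$

Subtracting $K$ times (4.2) from (4.3), we see that $V_k=\log\ell_k-Ku_k^{\mathsf T}x_k$ satisfies

$$V_{k+1}-V_k\le-\tfrac12+o(1).$$

Thus $V_k\to-\infty$. This is impossible, because $\log\ell_k\to+\infty$ and $u_k^{\mathsf T}x_k$ is bounded. □

We can now prove the main result, which is [7, Thm. 6.2].

**THEOREM 4.2.** *Let the iterates be generated by (2.1)–(2.3), and assume the following.*

(C1) *The parameter $\theta_k$ equals a constant $\theta>1/4$.*

(C2) *For fixed $0<\delta\le\sigma<1$, every step obeys the Wolfe conditions*

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^{\mathsf T}d_k,\qquad g_{k+1}^{\mathsf T}d_k\ge\sigma g_k^{\mathsf T}d_k.$$

(C3) *The set $\mathcal L=\{x: f(x)\le f(x_0)\}$ is bounded, and $g$ has a Lipschitz constant $L$ on $\mathcal L$.*

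(C4) *There are $\gamma_0,\gamma_1,\gamma_2>0$ such that, for every $k$,*

$$\|P_k\|\le\gamma_0,\qquad g_{k+1}^{\mathsf T}P_kg_{k+1}\ge\gamma_1\|g_{k+1}\|^2,\qquad d_k^{\mathsf T}P_k^\dagger d_k\ge\gamma_2\|d_k\|^2.$$

*Then some $g_k$ vanishes, or $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* If the conclusion fails, there is an $\epsilon>0$ with $\|g_k\|\ge\epsilon$ for all $k$. Whenever $g_k^{\mathsf T}d_k<0$, we have $\eta_k<0$ by (C4), and the second Wolfe condition gives

$$d_k^{\mathsf T}y_k\ge(1-\sigma)|g_k^{\mathsf T}d_k|>0. \tag{4.4}$$

Proposition 2.1 and (C4) then yield $g_{k+1}^{\mathsf T}d_{k+1}\le-(1-\frac1{4\theta})\gamma_1\epsilon^2$. By induction from $g_0^{\mathsf T}d_0<0$, these relations hold for all $k$. Hence there is a constant $c>0$ with

$$g_k^{\mathsf T}d_k\le-c\qquad\text{and}\qquad d_k^{\mathsf T}y_k\ge c\qquad\text{for all }k. \tag{4.5}$$

By the first Wolfe condition, $f(x_k)$ decreases and the iterates stay in the compact set $\mathcal L$. Therefore $f(x_k)$ converges, and $\|g_k\|\le G$ for some constant $G$. Moreover, $\delta c\,\alpha_k\le f(x_k)-f(x_{k+1})$, so $\alpha_k\to0$. Since

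$$c\le d_k^{\mathsf T}y_k\le L\alpha_k\|d_k\|^2, \tag{4.6}$$

it follows that $\|d_k\|\to\infty$.

We now check (4.1) for $b_k=\max\{\beta_k,0\}$. By (4.4), the number $t_k=1-|g_k^{\mathsf T}d_k|/d_k^{\mathsf T}y_k$ satisfies $|t_k|\le1/(1-\sigma)$. Using (2.2), (4.5), and $\|y_k\|\le2G$, we obtain

$$0\le b_k\le C\|y_k\|\le CL\|s_k\|,\qquad C=\frac{\gamma_0G}{c}\Big(1+\frac{2\theta}{1-\sigma}\Big). \tag{4.7}$$

Also, $|\beta_k^+-b_k|\le|\eta_k|$ by (2.3), so (2.1) and (C4) give

$$\|d_{k+1}-b_kd_k\|\le\|P_kg_{k+1}\|+|\eta_k|\,\|d_k\|\le\Big(\gamma_0+\frac\eta{\gamma_2}\Big)G.$$

Thus Lemma 4.1 applies, and it contradicts $\|d_k\|\to\infty$. □

The limited memory result [7, Thm. 6.3] follows, as in [7], by checking (C4).

**THEOREM 4.3.** *Let the algorithm of section 3 satisfy (C1)–(C3) and the following condition.*

(Ĉ4) *There are $\widehat\gamma_0,\widehat\gamma_1,\widehat\gamma_2>0$ such that, whenever $\widehat P_k$ is used,*

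$$\|\widehat P_k\|\le\widehat\gamma_0,\qquad \widehat g_{k+1}^{\mathsf T}\widehat P_k\widehat g_{k+1}\ge\widehat\gamma_1\|\widehat g_{k+1}\|^2,\qquad \widehat d_k^{\mathsf T}\widehat P_k^\dagger\widehat d_k\ge\widehat\gamma_2\|\widehat d_k\|^2.$$

*Then some $g_k$ vanishes, or $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* In case 1 of section 3, the inequalities of (C4) hold with all constants equal to 1. In the other cases, extend the columns of $Z$ to an orthonormal basis of $\mathbb R^n$. In this basis $P_k=\operatorname{diag}(\widehat P_k,\tau I)$, with $\tau=0$ in case 2 and $\tau=\tau_k$ in case 3. Thus $\|P_k\|\le\max\{\widehat\gamma_0,\tau_{\max}\}$. Since $d_k\in\mathcal S$ by (3.1),

$$d_k^{\mathsf T}P_k^\dagger d_k=\widehat d_k^{\mathsf T}\widehat P_k^\dagger\widehat d_k\ge\widehat\gamma_2\|d_k\|^2.$$

Finally,

$$g_{k+1}^{\mathsf T}P_kg_{k+1}\ge\widehat\gamma_1\|\widehat g_{k+1}\|^2+\tau\big(\|g_{k+1}\|^2-\|\widehat g_{k+1}\|^2\big).$$

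The right side is at least $\widehat\gamma_1(1-\rho_1^2)\|g_{k+1}\|^2$ in case 2, by (3.1), and at least $\min\{\widehat\gamma_1,\tau_{\min}\}\|g_{k+1}\|^2$ in case 3. Hence (C4) holds, and Theorem 4.2 applies. □

The term $\frac12$ in (4.1) has not been needed so far. It lets us dispense with the Lipschitz constant.

**COROLLARY 4.4.** *Theorems 4.2 and 4.3 remain true when (C3) is replaced by the assumption that $f$ is continuously differentiable and $\mathcal L$ is bounded.*

*Proof.* The constant $L$ entered only in (4.6) and in the last inequality of (4.7). In both places we use instead the uniform continuity of $g$ on the compact set $\mathcal L$.

The first replacement is a standard line search argument (compare [9, 10]). If a subsequence of $\{d_k\}$ were bounded, then along it we would have $s_k=\alpha_kd_k\to0$, hence $y_k\to0$ and $d_k^{\mathsf T}y_k\to0$. This contradicts (4.5), so again $\|d_k\|\to\infty$.

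For the second, choose $\lambda>0$ so that $\|s_k\|\le\lambda$ implies $C\|y_k\|\le\frac12$. Since $\|y_k\|\le2G$ for every $k$,

$$b_k\le C\|y_k\|\le\frac12+\frac{2CG}\lambda\|s_k\|,$$

which is the bound required in (4.1). □

*Remark.* Lemma 4.1 also gives the theorem of Gilbert and Nocedal [3, Thm. 4.3]. In their setting, the iterates and gradients are bounded, and $d_{k+1}=-g_{k+1}+\beta_kd_k$ with $\beta_k\ge0$. Suppose that $\inf_k\|g_k\|>0$. Their hypotheses of sufficient descent and of the Zoutendijk condition $\sum(g_k^{\mathsf T}d_k)^2/\|d_k\|^2<\infty$ force $\|d_k\|\to\infty$. Their Property (∗) supplies $b>1$ and $\lambda>0$ such that $\beta_k\le b$ always, and $\beta_k\le1/(2b)$ when $\|s_k\|\le\lambda$. Then (4.1) holds with $b_k=\beta_k$, $K=b/\lambda$, and $M=\sup_k\|g_k\|$, and the lemma gives a contradiction.

## 5. Conclusions

Theorems 6.2 and 6.3 of [7] have been proved under their original hypotheses, without appeal to an earlier convergence result. If the gradients stayed away from zero, the Wolfe conditions would drive $\|d_k\|$, and hence the potential (1.2), to $+\infty$. The update formula, however, would eventually lower that potential by a fixed amount at every step. Since the argument needs only limits and no convergent series, continuity of the gradient can replace Lipschitz continuity in both theorems.

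## REFERENCES

[1] Y. H. Dai, J. Han, G. Liu, D. Sun, H. Yin, and Y. Yuan, *Convergence properties of nonlinear conjugate gradient methods*, SIAM J. Optim., 10 (1999), pp. 345–358.

[2] Y. H. Dai and C. X. Kou, *A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search*, SIAM J. Optim., 23 (2013), pp. 296–320.

[3] J. C. Gilbert and J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization*, SIAM J. Optim., 2 (1992), pp. 21–42.

[4] L. Grippo and S. Lucidi, *A globally convergent version of the Polak–Ribière conjugate gradient method*, Math. Program., 78 (1997), pp. 375–391.

[5] W. W. Hager and H. Zhang, *A new conjugate gradient method with guaranteed descent and an efficient line search*, SIAM J. Optim., 16 (2005), pp. 170–192.

[6] W. W. Hager and H. Zhang, *A survey of nonlinear conjugate gradient methods*, Pacific J. Optim., 2 (2006), pp. 35–58.

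[7] W. W. Hager and H. Zhang, *The limited memory conjugate gradient method*, SIAM J. Optim., 23 (2013), pp. 2150–2168.

[8] S. Karimi and S. Vavasis, *A single potential governing convergence of conjugate gradient, accelerated gradient and geometric descent*, preprint, Optimization Online, 2017.

[9] B. Li, T. Ni, and Z. Zhang, *A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient*, preprint, arXiv:2204.07930, 2022.

[10] P. Wolfe, *Convergence conditions for ascent methods*, SIAM Rev., 11 (1969), pp. 226–235.

[11] *Wolfe-type non-linear conjugate gradient methods for robust multiobjective optimization*, preprint, arXiv:2612.08675, 2026.
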